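# Almost Every Chaotic Recurrent Network with a Contracting Reset Models All Finite Automata under Input Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider second-order recurrent neural networks (RNNs) with logistic units in which one input symbol, the reset, has weights small enough to make its map a contraction. Fix the weights of the other symbols, and fix an infinite sequence of those symbols. We prove that for almost every reset whose fixed point has a positive Lyapunov exponent along this sequence, the network robustly models *every* deterministic finite state automaton (DFA), provided that each letter of the DFA is presented as a suitable fixed string of input symbols. The weights and the linear readout are the same for all DFA. For a DFA with $m$ states the strings have length polynomial in $m$, and the network is correct on inputs of all lengths under adversarial noise of inverse polynomial size. All sufficiently nearby networks have the same property.

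The number of units is arbitrary, and no hyperbolicity is assumed. In particular, the property holds on a nonempty open set of networks with two units and two input symbols.

## 1 General Discussion

Casey (1995) [4] asked what has to happen inside an RNN that models a DFA in the presence of noise. He showed that the states of the DFA appear as disjoint regions of phase space, and its cycles as attractors of the maps induced by input strings (see also Maass and Orponen (1998) [8]). He expected automata with many cycles to call for many units and parameters. He also argued that chaos, which Kolen (1994) [7] had raised as an objection to finite state descriptions, is incidental, since a chaotic attractor can sit inside a single cycle of the automaton.

We ask the converse question. Given the network, which automata can be found among the maps induced by its input strings? For a network with a contracting reset and a chaotic start state, the answer is almost always all of them. One only has to switch between the reset and the chaotic input at the right times. The switching pattern for a letter is fixed in advance and does not depend on earlier letters, so all of the memory is held by the network.

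Several related kinds of universality are known. Omlin and Giles (1996) [9] build a separate network for each DFA, and Kilian and Siegelmann (1996) [6] design a noiseless sigmoid network that simulates Turing machines. Petrov *et al.* (2024) [11] design recurrent models that approximate functions specified by a prompt, and Cai (2024) [3] designs a finite set of maps with dense compositions. Williams *et al.* (2024) [15] and Hsu and Lai (2026) [5] obtain function approximation from random weights by choosing biases or prompts. In our setting neither the weights nor the input vectors are designed, the size is fixed, and the computation must survive noise indefinitely. Chaos has been exploited for control and computation by Ott, Grebogi and Yorke (1990) [10] and by Sinha and Ditto (1998) [13], but with feedback from the state.

The closest mathematical results concern universal dynamics (Turaev (2010) [14]). Asaoka, Shinohara and Turaev (2015) [1] give an open set of triples of increasing interval maps in which a residual subset generates universal semigroups. Our hypothesis is a positive Lyapunov exponent, in any dimension. Our conclusion holds almost everywhere, persists on open sets, and comes with polynomial bounds.

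The proof has two parts. First we show that contraction followed by chaotic expansion produces, in the limit, all Möbius maps of a line and one map that folds it. Here we adapt the rescaling idea of Zalcman (1975) [16] and the density argument by which Preiss (1987) [12] shifts tangent measures. Then we show that finitely many approximations of these maps can be sharpened to any accuracy at polynomial cost. The commutators used for this come from the Solovay–Kitaev theorem, whose inverse-free form is due to Bouland and Giurgică-Tiron (2021) [2].

We use second-order networks with a unary input encoding. There are $N$ units and a finite alphabet $\Sigma$, and reading the symbol $i$ applies the map

$$f_i(x)=\sigma(W_ix+b_i),\qquad \sigma(t)=\frac1{1+\exp(-t)},$$

where $\sigma$ acts on each coordinate. "Almost every" refers to Lebesgue measure.

## 2 Definitions

Let $\mathcal I=[0,1]$. Vectors carry the maximum norm, and $\Delta_r$ is the closed polydisc of radius $r$ about $0$ in $\mathbb C^N$. One symbol $e\in\Sigma$ is called the reset.

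**Definition 2.1** *For a string $I$, the $I$-map $f_I$ is the composition of the maps of its symbols in the order in which they are read.*

**Definition 2.2** *The $e$-map is contracting if $W_e$ has Euclidean operator norm less than $4$. Its unique fixed point $p$ is then called the start state.*

**Definition 2.3** *Let $\omega$ be an infinite sequence of symbols other than $e$, and let $F_n$ be the map of its first $n$ symbols. The chaotic set of $\omega$ is*
$$E(\omega)=\Big\{x\in(0,1)^N:\ \limsup_{n\to\infty}\tfrac1n\log\|DF_n(x)\|>0\Big\}.$$

**Definition 2.4** *A code for a DFA consists of a start string $I_*$ and a string $I_a$ for each letter $a$ of the DFA. Let $\mathcal A$ and $\mathcal R$ be disjoint closed sets. The RNN models the DFA under this code with noise $\nu$ if the following holds for every word $a_1\cdots a_k$, $k\ge0$. Started anywhere in $\mathcal I^N$, and displaced arbitrarily by at most $\nu$ after each symbol, the RNN finishes the string $I_*I_{a_1}\cdots I_{a_k}$ in $\mathcal A$ if the word is accepted, and in $\mathcal R$ otherwise.*

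This is Casey's robust modeling with strings in place of single symbols. Unlike him, we allow $e$ to occur anywhere in a string.

**Definition 2.5** *An RNN is universal if there are disjoint closed half-spaces $\mathcal A,\mathcal R$ and constants $c,C$ such that every $m$-state DFA is modeled with noise $1/(cm^C)$ under a code whose strings have length at most $cm^C$. It is stably universal if all networks in some neighborhood of it in weight space are universal.*

The remaining definitions are needed only in the proofs. We extend each $I$-map to those complex points at which no unit meets a pole of $\sigma$. All holomorphic maps below send real points to real points.

**Definition 2.6** *A holomorphic map on an open subset of $\mathbb C^N$ is attainable if $I$-maps approximate it uniformly on each compact subset. It is an enlargement at $p$ if it is a locally uniform limit of maps $\xi\mapsto F_{n_j}(p+r_j\xi)$ with $r_j\to0^+$.*

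Compositions and locally uniform limits of attainable maps are attainable.

**Definition 2.7** *A chart is an invertible real affine map $\chi$. For a function $g$ of one variable put $\hat g(z)=(g(z_1),0,\dots,0)$. A string $I$ realizes $g$ with error $\epsilon$ in the chart $\chi$ if $\chi^{-1}\circ f_I\circ\chi$ is defined on $\Delta_1$ and is within $\epsilon$ of $\hat g$ there.*

Let $\mathcal G$ be the compact family of Möbius maps
$$g(s)=t+\frac{as}{1-cs},\qquad |t|\le1,\quad \tfrac12\le a\le2,\quad |c|\le\tfrac18 .$$
A *fold* is a function $h$, holomorphic near the closed unit disc and bounded by $1/4$ on that disc, such that $h(0)<\min\{h(-1/4),h(1/4)\}$.

**Definition 2.8** *An RNN is $(\epsilon,h)$-programmable if there is a chart $\chi$ in which each member of $\mathcal G\cup\{h\}$ is realized with error $\epsilon$, and some $I$-map sends $\mathcal I^N$ into $\chi(\Delta_{1/8})$.*

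## 3 Results

**Theorem 3.1** *Fix arbitrary weights for the symbols other than $e$, and an infinite sequence $\omega$ of those symbols. For almost every contracting $e$-map whose fixed point lies in $E(\omega)$, the RNN is stably universal. The exponent $C$ depends only on $N$.*

The theorem has content whenever $E(\omega)$ has positive measure. It can also be stated as an alternative for typical networks.

**Corollary 3.1** *Let $\mu$ be a Borel probability measure on sequences of symbols other than $e$. Almost every RNN with a contracting $e$-map has at least one of the following properties:*

*1) it is stably universal;*

*2) its start state lies outside $E(\omega)$ for $\mu$-almost every $\omega$ and for every eventually periodic $\omega$.*

**Proof:** The stably universal networks form an open set, and the relation $p\in E(\omega)$ is Borel. Apply Theorem 3.1 and Fubini's theorem, noting that there are countably many eventually periodic sequences. ■

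Polynomial costs cannot be avoided. Consider DFA on $\mathbb Z/m$ in which $0$ is the initial and only final state, one letter adds $1$, and a second letter acts arbitrarily. They recognize $m^m$ different languages, so some of them need code strings of length $\Omega(m\log m)$. Inequivalent states need disjoint balls of radius $\nu$, so $\nu=O(m^{-1/N})$.

Our second theorem reduces stable universality to approximation at one fixed accuracy.

**Theorem 3.2** *For each $N$ and each fold $h$ there is an $\epsilon>0$ such that every $(\epsilon,h)$-programmable RNN with $N$ units is stably universal, with an exponent depending only on $N$.*

We prove this in the appendix. To deduce Theorem 3.1 from it we need three lemmas. The first turns growth of the derivative at a point into oscillation of a limit map. For a cube $Q$, let $Q^+$ be the concentric cube with $3/2$ times the side.

**Lemma 3.1 (The Stretching Lemma)** *For almost every $p\in E(\omega)$ there are real unit cubes $Q$, and enlargements $G$ at $p$ defined near $Q^+$, for which $\int_Q\|DG\|$ is arbitrarily large.*

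**Proof:** Choose $\beta>0$ and $\Lambda\ge1$ so that the maps of the symbols in $\omega$ are holomorphic and $\Lambda$-Lipschitz on the tube $|\operatorname{Im}z|\le\beta$. For a dyadic cube $Q$ of side at most $\beta/2$, let $D_Q$ be the open polydisc with the same center and with radius equal to the side of $Q$. Define the *lifetime* $T(Q)\le\infty$ to be the largest $n$ such that $F_0(D_Q),\dots,F_n(D_Q)$ all have diameter at most $\beta$. These sets contain real points, so they lie in the tube. If $Q'$ is a child of $Q$, then $D_{Q'}$ lies in the polydisc concentric with $D_Q$ of $3/4$ the radius. In particular $T(Q')\ge T(Q)$.

Let $Q_k$ be the dyadic cube of side $2^{-k}$ containing $p$, and put $T_k=T(Q_k)$. Cauchy's estimate gives $\|DF_n(p)\|\le\beta2^{k+1}$ for $n\le T_k$. If $T_k>Bk$ for all large $k$, the exponent at $p$ is therefore at most $(\log2)/B$. So it suffices to fix an integer $B$ and to consider the points with
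$$T_k\le Bk\quad\text{for infinitely many }k.\tag{1}$$

Call $Q$ *active* if $T(Q)<\infty$ and some child $Q'$ has $T(Q')\le T(Q)+4B$. In that case $F_{T(Q)}(D_{Q'})$ has diameter at least $\beta\Lambda^{-4B-1}$. After rescaling $D_Q$ and subtracting the value at the center, the maps $F_{T(Q)}$ of all active cubes thus lie in a compact family of nonconstant holomorphic maps. No member of this family is constant on the real cube. Hence there is a $\kappa>0$ such that
$$\int_Q\|DF_{T(Q)}\|\ge\kappa\,(\text{side of }Q)^{N-1}\quad\text{for every active }Q.\tag{2}$$

Fix an integer $M$. Let $X_k(p)=1$ if $Q_{k+M}$ is active and $T_{k+M}\le T_k+4BM$, and let $X_k(p)=0$ otherwise. Suppose that $T_n\le Bn$. Among the indices $k<n-M$, at most $n/4$ have $T_{k+M}-T_k>4BM$, and at most $n/4$ have $T_{k+M+1}-T_{k+M}>4B$. So (1) implies that the averages of the $X_k$ have upper limit at least $1/2$.

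Let $\pi_k$ be the mean of $X_k$ over $Q_k$. Since $X_k$ depends only on $Q_{k+M}$, the variables $X_k-\pi_k$ are bounded martingale differences along each residue class modulo $M$. Their averages tend to zero almost everywhere. Thus, for almost every $p$ satisfying (1), we have $\pi_k\ge1/3$ infinitely often.

For such a $k$, at least $2^{MN}/3$ of the subcubes of $Q_k$ of side $2^{-k-M}$ are active and have lifetime in $[T_k,T_k+4BM]$. At least a fraction $1/(4BM+1)$ of these share one lifetime $n$. Summing (2) over them gives
$$2^{k(N-1)}\int_{Q_k}\|DF_n\|\ge\frac{\kappa\,2^M}{3(4BM+1)}.\tag{3}$$

The map $\xi\mapsto F_{T_k}(p+2^{-k}\xi)$ has uniformly bounded derivative near the rescaled cube $Q_k^+$, and at most $4BM$ further symbols are read before time $n$. So the maps $\xi\mapsto F_n(p+2^{-k}\xi)$ are holomorphic and bounded on a complex neighborhood of that cube whose width does not depend on $k$. Along a subsequence the rescaled cubes and the maps converge, and the limit has $\int_Q\|DG\|$ at least the right side of (3). Finally let $M\to\infty$. ■

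The second lemma supplies a continuous parameter, although the alphabet is finite. For a complex $\lambda$ with $0<|\lambda|<1$, call $(G,\zeta)$ a *$\lambda$-enlargement* at $p$ if $G$ is an enlargement obtained with scales $r_j=|\lambda|^{k_j}$, where the $k_j$ are integers and $(\lambda/|\lambda|)^{k_j}\to\zeta$.

**Lemma 3.2 (The Shifting Lemma)** *There is a Borel set of pairs $(p,\lambda)$, called typical, with the following properties. For each $\lambda$, almost every $p$ gives a typical pair. If $(p,\lambda)$ is typical and $(G,\zeta)$ is a $\lambda$-enlargement at $p$, then so is $(G(t+\cdot),\zeta)$ for every $t\in\mathbb R^N$.*

**Proof:** Let $D$ be a finite union of closed rational polydiscs, let $O$ belong to a countable base of $C(D,\mathbb C^N)\times S^1$, and let $k_0$ be an integer. Let $Y$ be the set of real $x$ for which there are no $n$ and $k\ge k_0$ such that the pair
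$$\big(F_n(x+|\lambda|^k\,\cdot\,)|_D,\ (\lambda/|\lambda|)^k\big)$$
is defined and lies in $O$. This condition is closed in $(x,\lambda)$. Call $(p,\lambda)$ typical if $p$ is a Lebesgue density point of each of these countably many sets $Y$ that contains it. This is a Borel condition, and for each $\lambda$ it holds almost everywhere.

Suppose that $(G,\zeta)$ arises from $n_j$ and $r_j=|\lambda|^{k_j}$, but that its shift by $t$ is not a $\lambda$-enlargement. Then $p\in Y$ for some $D$ in the domain of the shift, some $O$ containing $(G(t+\cdot),\zeta)$, and some $k_0$. Since $p$ is a density point, there are $x_j\in Y$ with $x_j=p+r_j(t+o(1))$. But then $F_{n_j}(x_j+r_j\xi)\to G(t+\xi)$ uniformly on $D$, which contradicts $x_j\in Y$. ■

The third lemma describes the reset. We parametrize contracting $e$-maps by $p$ and
$$A=Df_e(p)=\operatorname{diag}\big(p_i(1-p_i)\big)W_e.$$
This change of parameters is a diffeomorphism, so it preserves null sets.

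**Lemma 3.3** *Fix $p\in(0,1)^N$, a point $x_*\in\mathcal I^N$ and a real matrix $L\ne0$. For almost every $A$ that gives a contracting $e$-map:*

*1) The eigenvalues of largest modulus are one simple real $\lambda\neq0$, or a simple pair $\lambda,\bar\lambda$ whose argument is an irrational multiple of $\pi$. Let $V$ be the corresponding real line or plane.*

*2) There is a holomorphic map $\Phi$, with values in the complexification of $V$, such that $f_e^k(x)=p+A^k\Phi(x)+o(|\lambda|^k)$ uniformly on a complex neighborhood of $\mathcal I^N$.*

*3) The restriction of $D\Phi(x_*)L$ to $V$ is not zero.*

**Proof:** Part 1) holds outside a countable union of proper algebraic sets. Let $\Pi$ be the spectral projection onto $V$, and put $\xi_k=f_e^k(x)-p$. Choose $\theta$ with $\theta^2<|\lambda|<\theta$. Then $\xi_k=O(\theta^k)$ and $\xi_{k+1}=A\xi_k+O(\theta^{2k})$. It follows that $(A|_V)^{-k}\Pi\xi_k$ converges geometrically to a limit $\Phi(x)$, and that $\xi_k-\Pi\xi_k=o(|\lambda|^k)$. This proves 2).

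For almost every $A$ we have $\Pi L\Pi\ne0$. Indeed, the product of $\operatorname{tr}(\Pi_jL)$ over all complex eigenprojections $\Pi_j$ is a rational function of $A$. It is not identically zero, because a generic change of basis makes every diagonal entry of $L$ nonzero.

Now replace $A$ by $\tau A$ with $\tau>0$, keeping $p$ fixed. This does not change $V$ or $\Pi$. The convergence above is locally uniform for nearby complex $\tau$, so $\Phi_\tau$ is analytic in $\tau$ on the interval where the $e$-map is contracting. For small $\tau$ we have $\xi_{k+1}=\tau A\xi_k+O(\tau^2|\xi_k|^2)$. The $k$th increment in the limit defining $\Phi_\tau$ is then $O(\tau(c\tau)^k)$ for some constant $c$. Hence $D\Phi_\tau(x_*)\to\Pi$ as $\tau\to0$. On almost every ray, 3) therefore fails for at most countably many $\tau$. ■

**Proof of Theorem 3.1:** *Step 1: the exceptional set.* Let $p$ satisfy Lemma 3.1, and take enlargements $G$ with $\int_Q\|DG\|\to\infty$. Normalize $\|DG(\xi)\|\,d\xi$ to a probability measure on $Q$, and push it forward by
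$$\xi\mapsto\big(G(\xi),\,DG(\xi)/\|DG(\xi)\|\big).$$
These measures live on a compact space, so we may pass to a weakly convergent subsequence. Choose $(x_*,L)$ in the support of the limit. These choices do not involve $A$.

We will prove stable universality whenever $A$ satisfies Lemma 3.3 and $(p,\lambda)$ is typical. This suffices, for the following reason. The pairs $(p,A)$ with $(p,\lambda)$ not typical form a Borel null set. Among the other pairs, those with $p\in E(\omega)$ that are not stably universal form a Borel set whose section is null for almost every $p$.

*Step 2: an oscillating map of $V$.* Give $V$ a Euclidean structure in which $A/|\lambda|$ is an isometry. By Lemma 3.3, part 3), and the choice of $(x_*,L)$,
$$\int_Q\big\|D(\Phi\circ G)|_V\big\|\to\infty$$
along our subsequence. By Fubini's theorem the integral over some slice $Q\cap(t_0+V)$ also tends to infinity. On the other hand, $\Phi\circ G$ is bounded on $Q^+$ independently of $G$, since $G(Q^+)\subset\mathcal I^N$. We can therefore fix $G$ and $t_0$ so that the restriction of $\Phi\circ G$ to $Q^+\cap(t_0+V)$ has two properties:

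(a) Its composition with some linear functional fails to be monotone along some segment.

(b) If $\dim V=2$, its derivative is somewhere not a scalar multiple of an isometry.

Indeed, if (a) failed, integration along coordinate lines would bound the slice integral. If (b) failed, the real analytic restriction would be holomorphic or antiholomorphic as a map of the plane, and Cauchy's estimate would bound its derivative on the slice of $Q$.

Compare the scales that define $G$ with the nearest powers of $|\lambda|$ and pass to a subsequence. This shows that $(G(r\,\cdot),\zeta)$ is a $\lambda$-enlargement for some $r>0$ and $\zeta$. Let $R$ be the limit of $(A|_V/|\lambda|)^k$ as $(\lambda/|\lambda|)^k\to\zeta$. On the corresponding domain in $V$ put
$$\Gamma(y)=G(t_0+rRy),\qquad H=\Phi\circ\Gamma .$$
The map $H$ has properties (a) and (b).

Let $t\in V$ and $i\in\mathbb Z$. By Lemma 3.2 there are $n_j$ and $k_j\to\infty$, with limiting phase $\zeta$, such that
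$$F_{n_j}(p+|\lambda|^{k_j}\xi)\to G(t_0+rRt+r\xi).$$
By Lemma 3.3, part 2), we get $F_{n_j}\circ f_e^{k_j+i}\to\Gamma(t+A^i\Phi)$. All of these limits are therefore attainable.

Let $\mathcal S$ be the class of maps, on open subsets of the complexification of $V$, that are locally uniform limits of compositions of real translations, $(A|_V)^{\pm1}$ and $H$. Composing the attainable maps just found shows that
$$\Gamma\circ S\circ\Phi\ \text{ is attainable, where defined, for every }S\in\mathcal S.\tag{4}$$

*Step 3: $\mathcal S$ contains every real linear map of rank one.* Write $w\otimes\ell$ for the map $y\mapsto\ell(y)w$. Fix a sequence $\mathcal K$ of integers $i\to\infty$ along which $A^i/|\lambda|^i$ tends to the identity on $V$. For real $y$, the class $\mathcal S$ contains $DH(y)$, since this is the limit of $A^{-i}\big(H(y+A^i\,\cdot)-H(y)\big)$ along $\mathcal K$.

We first find one map $w\otimes\ell\ne0$ in $\mathcal S$. If $\dim V=1$, take the identity. If $\dim V=2$, choose $y$ as in (b). Some rotation times $DH(y)$ is symmetric with eigenvalues of different moduli. The rotations $A^i/|\lambda|^i$ are dense, so some $A^iDH(y)$ also has real eigenvalues of different moduli. Its powers, normalized by powers of $A$, accumulate at a map of rank one.

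By multiplying on both sides by powers of $A$, we may suppose that $w$ and $\ell$ are close, up to scalars, to the direction and the functional in (a). Then $\ell(DH(y)w)$ takes both signs on a segment, so it takes all values near $0$. The products $(w\otimes\ell)DH(y)(w\otimes\ell)$ give all small multiples of $w\otimes\ell$. Multiplying these by $A^{-i}$, $i\in\mathcal K$, and taking limits gives all multiples. Powers of $A$ on both sides and a further limit give every map of rank one.

*Step 4: functions of one variable.* Let $\mathcal C$ be the class of functions $g$ such that $y\mapsto g(\ell(y))w$ belongs to $\mathcal S$ for all nonzero real $\ell$ and $w$. It is closed under composition and locally uniform limits. By Step 3 it contains all real affine functions, and by (a) it contains an analytic function that is not monotone. Affine changes of variable near an extremum of that function give a fold $h\in\mathcal C$.

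Affine changes near a point where its first two derivatives are nonzero give a function $u(s)=s+s^2+O(s^3)$ in $\mathcal C$. For $0<|c|\le1/8$, the $n$th iterate of
$$\frac nc\,u\Big(\frac{cs}n\Big)=s+\frac cn s^2+O(n^{-2})$$
converges to $s/(1-cs)$ on $|s|\le2$, by Euler's method for $\dot s=cs^2$. Hence $\mathcal G\subset\mathcal C$.

*Step 5: the chart.* Choose real $y_0,\ell,w$ with $\ell(DH(y_0)w)=1$. Put $x_0=\Gamma(y_0)$, $w'=D\Gamma(y_0)w$ and $\ell'=\ell\circ D\Phi(x_0)$, so that $\ell'(w')=1$. For $g\in\mathcal G\cup\{h\}$ apply (4) to
$$S(y)=y_0+g\big(\ell(A^{-i}(y-\Phi(x_0)))\big)\,A^iw .$$
In the coordinate $\xi$ given by $x=x_0+|\lambda|^i\xi$, the resulting maps converge along $\mathcal K$ to $\xi\mapsto g(\ell'(\xi))w'$. A fixed linear change of coordinates turns this limit into $\hat g$.

Since $\mathcal G$ is compact, for each $\epsilon>0$ one large $i$ gives a chart in which all of $\mathcal G\cup\{h\}$ is realized with error $\epsilon$. For large $j$, the attainable map $\Gamma(y_0+A^j\Phi)$ sends $\mathcal I^N$ arbitrarily close to $x_0$. Thus the RNN is $(\epsilon,h)$-programmable for every $\epsilon$, and Theorem 3.2 applies. ■

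## 4 Examples

### 4.1 Example 1

We verify the hypothesis of Theorem 3.1 in the smallest possible case.

**Theorem 4.1** *A nonempty open set of RNNs with two units and two input symbols consists of universal networks. No RNN with one unit, or with one input symbol, is universal.*

**Proof:** The function $u(t)=\sigma(t+1)-\sigma(t-1)$ is even, and $u''(0)<0$. For small $\theta>0$ put
$$s(x)=1-2\,\frac{u(0)-(x_1-x_2)}{u(0)-u(\theta)},\qquad f_1(x)=\big(\sigma(\theta s(x)+1),\ \sigma(\theta s(x)-1)\big).$$
Then $s\circ f_1=g\circ s$, where $g$ is even, $g(0)=1$ and $g(\pm1)=-1$. As $\theta\to0$, $g$ tends to $1-2s^2$ on compact subsets of $\mathbb C$.

For small $\theta$, Rouché's theorem shows that the zeros of $1-g^2$ in $|s|\le2$ are a double zero at $0$ and simple zeros at $\pm1$. Hence $g$ preserves $[-1,1]$, and $g'(s)^2(1-s^2)/(1-g(s)^2)$ is holomorphic on that disc. This quotient tends to $4$ on the boundary, so for small $\theta$ it exceeds $3$ on $[-1,1]$. By induction,
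$$(g^n)'(s)^2(1-s^2)\ge3^n\big(1-g^n(s)^2\big).$$

The fixed point $-1$ is repelling, and only countably many orbits land on it. Every other orbit is outside a fixed neighborhood of $\{-1,1\}$ infinitely often. So $E(111\cdots)$ contains almost every point of the nonempty open set $\{x\in(0,1)^2:|s(x)|<1\}$, and Theorem 3.1 applies.

With one unit, every $I$-map is monotone, so each of its orbits converges along even times. Such a network cannot count modulo $3$. With one symbol, all $I$-maps commute, so the words $01$ and $10$ cannot be told apart. ■

Casey's second example counts one letter modulo $3$ while ignoring another. Each network in Theorem 4.1 does this for every modulus $m$, under a suitable code. The $I$-map of the ignored letter then has $m$ disjoint trapping regions. So neither the number of units nor the size of the weights bounds the number of attractors of the $I$-maps.

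### 4.2 Example 2

The word "almost" cannot be removed from Theorem 3.1. Keep the $1$-map above, let $W_e=0$, and place $p$ in the chaotic set. Every string containing $e$ now has a constant map, and the maps of all other strings commute. This network cannot model a minimal DFA whose two letters act as noncommuting permutations.

## 5 DFA Extraction

Suppose that an RNN with a contracting $e$-map robustly models a DFA $\mathcal M$ in Casey's original sense, with $e$ read only at the beginning. Suppose also that almost every point near its start state lies in $E(\omega)$ for some fixed $\omega$. A small change of the $e$-map is absorbed by the permitted noise, so the changed network still models $\mathcal M$. By Theorem 3.1, for almost every such change it is also stably universal.

Casey is therefore right that chaos does not spoil the finite state description of the given task. That description, however, puts no bound on what the same weights compute robustly under another code and another linear readout.

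## 6 Conclusions

For almost every second-order logistic network with a contracting reset, a positive Lyapunov exponent at the start state, along a given input sequence, implies that the network contains every finite automaton under input coding. These automata tolerate noise, have polynomial cost, and all exist for nearby weights as well.

We prove that the codes exist, and we do not give a procedure for learning them. A code depends on the weights and spends many time steps on each letter. Our results therefore do not determine the size of networks that read one letter per step. They also do not address Casey's conjecture on the number of attracting fixed points of the map of a single symbol.

## 7 Appendix

Let $P(z)=(z_1,0,\dots,0)$, and write $z=(z_1,z_\perp)$.

**Lemma 7.1 (The Sharpening Lemma)** *There are $\epsilon_0>0$ and $C_1$, depending only on $N$, with the following property. Suppose that every $g\in\mathcal G$ is realized with error $\epsilon\le\epsilon_0$ in a chart $\chi$. Then there is a chart $\chi'$ such that:*

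*1) every $g\in\mathcal G$ is realized with error $\epsilon/2$ in $\chi'$;*

*2) there are two transfer strings whose maps, read from $\chi$ to $\chi'$ and from $\chi'$ to $\chi$ respectively, are within $C_1\epsilon$ of $P$ on $\Delta_{0.9}$.*

*Each new string is a concatenation of at most $C_1$ of the given strings, each applied within $\chi(\Delta_{0.95})$. The map $\chi'^{-1}\circ\chi$ is $C_1$-Lipschitz.*

**Proof:** We choose a large $K=2^k$ first and a small $\epsilon_0$ afterwards. Constants in $O(\cdot)$ depend only on $N$, while those in $O_K(\cdot)$ may also depend on $K$.

*The new chart.* Let $Z$ be the map realizing $s/2$. It has a real fixed point of size $O(\epsilon)$, at which its derivative is $P/2+O(\epsilon)$. A real affine change of coordinates within $O(\epsilon)$ of the identity moves this point to $0$ and makes the derivative block diagonal, with blocks $\alpha=1/2+O(\epsilon)$ and $B=O(\epsilon)$. The given strings still have error $O(\epsilon)$ on $\Delta_{0.95}$. Magnify these coordinates by $K$ to obtain $\chi'$. On $\Delta_{10}$ in the new chart,
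$$Z(z)=(\alpha z_1,Bz_\perp)+O(\epsilon/K).\tag{5}$$

Call $g\in\mathcal G$ *basic* if its parameter $c$ satisfies $|c|\le1/(8K)$. Then $g(Ks)/K$ belongs to $\mathcal G$. Let $F$ be the map of the corresponding string in the new chart. By Cauchy's estimates, the derivatives of $F-\hat g$ of orders $j=0,1,2,3$ are $O(\epsilon K^{1-j})$ on $\Delta_{10}$.

Let $\tilde g$ be the real Möbius map that agrees to second order at $0$ with the first coordinate of $F(s,0)$. Its parameters $t,a,c$ differ from those of $g$ by $O(K\epsilon)$, $O(\epsilon)$ and $O(\epsilon/K)$ respectively. Since $g'''=6ac^2/(1-cs)^4$, the third derivative of $\tilde g-g$ is $O(\epsilon/K^2)$. Taylor's theorem now gives, on $\Delta_{10}$,
$$F(z)=\big(\tilde g(z_1)+O(\epsilon/K^2)+O(\epsilon|z_\perp|),\ O(K\epsilon)\big).\tag{6}$$
So the first coordinate is very close to a Möbius map, although not to the intended one. We correct this inside the Möbius group.

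*The correction.* We claim that any real Möbius map $T$ within $O(K^2\epsilon)$ of the identity is within $O(\epsilon/K)$ of a product of $48k$ maps $\tilde g$, each of which is within $O_K(\sqrt\epsilon)$ of the identity.

Choose a basis $E_1,E_2,E_3$ of $\mathfrak{sl}_2(\mathbb R)$ of the form $E_i=[X_i,Y_i]$. For $0<d\le K^3\epsilon$, the maps $\exp(\pm\sqrt d\,X_i)$ and $\exp(\pm\sqrt d\,Y_i)$ are basic. Let $U_\pm$ and $V_\pm$ be the maps $\tilde g$ assigned to them. The Baker–Campbell–Hausdorff formula gives
$$\log(U_+V_+U_-V_-)=dE_i+\rho+O_K(\epsilon^{3/2}),$$
$$\log(V_+U_+V_-U_-)=-dE_i+\rho+O_K(\epsilon^{3/2}).$$
Here $\rho=O(K\epsilon)$ is the sum of the errors in the four logarithms, and it is the *same* in both lines.

Take one of these two products for each $i$ and each $d=2^j\epsilon/K$, $0\le j<4k$. The logarithms add, up to $O_K(\epsilon^2)$. The terms $\rho$ have a sum of size $O(kK\epsilon)$ that does not depend on our choices. The signed sums of the numbers $d$ run through all odd multiples of $\epsilon/K$ of modulus less than $K^3\epsilon$. For large $K$ we can therefore match each coordinate of $\log T$ to within $O(\epsilon/K)$. This proves the claim.

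*The new strings.* Given $g(s)=t+as/(1-cs)$ in $\mathcal G$, use in order the strings for
$$Z,\qquad \text{a correction},\qquad 2s,\qquad \frac{s}{1-cs/K}\ \ (K\text{ times}),\qquad t+as,\qquad 2s,\qquad Z.$$
Model $Z$ by $\alpha s$ and each basic factor by its $\tilde g$. Without the correction, the product of these models is within $O(K^2\epsilon)$ of $g$. By the claim, we can choose the correction so that the product is within $O(\epsilon/K)$ of $g$.

For inputs in $\Delta_1$ the model orbit stays in $|s|\le7$, and every final part of the product is $O(1)$-Lipschitz near that orbit. After the first factor, the other coordinates are $O(K\epsilon)$. There are $O(K)$ factors, so (5) and (6) bound the total error in the first coordinate by $O(\epsilon/K)+O_K(\epsilon^2)$. By (5), the last factor reduces the other coordinates to the same size. This is at most $\epsilon/2$ when $K$ is large and $\epsilon_0$ is small, which proves 1).

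For 2), use $k$ copies of the string for $s/2$ in one direction, and $k$ copies of the string for $2s$ in the other. Both have error $O(K\epsilon)$. ■

**Lemma 7.2 (The Sorting Lemma)** *There is an absolute constant $C_2$ with the following property. Let $h$ be nonconstant, real analytic and $4$-Lipschitz on $[-0.6,0.6]$, with values in $[-1/2,1/2]$ and a local minimum in $(-1/2,1/2)$. Let $m$ be sufficiently large, depending on $h$. Let $x_1,\dots,x_m\in[-1/2,1/2]$ be at least $1/(16m)$ apart, and let $z_1,\dots,z_m\in[-1/4,1/4]$ be arbitrary.*

*Then some sequence of $O(m\log m)$ maps from $\mathcal G\cup\{h\}$ takes every point within $m^{-15/2}$ of $x_i$ to within $O(m^{-8})$ of $z_i$, for all $i$. This remains true, with all intermediate values in $[-0.6,0.6]$, if an error of at most $m^{-C_2}$ is added after each step. The implied constants may depend on $h$.*

**Proof:** Let $y_c$ be the local minimum. Choose $y_1<y_c<y_0$ in $(-1/2,1/2)$ with $h(y_1)=h(y_0)$, with $h'<0$ on $[y_1,y_c)$, and with $h'>0$ on $(y_c,y_0]$. Put
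$$M(w)=\frac{y_c+y_0w}{1+w},\qquad J(w)=\frac{a}{h(y_0)-h(M(w))}+b,$$
where $a>0$ and $b$ are chosen so that $J(w)=w+O(1/w)$ as $w\to+\infty$. Let $w_1\in(-1,0)$ satisfy $M(w_1)=y_1$. Then $J$ is analytic on $(w_1,\infty)$, has its minimum at $0$, and tends to $+\infty$ at the simple pole $w_1$.

Put $\eta=m^{-5}$. Given $x\in[-7/16,-5/16]$ and $z\in[-1/4,1/4]$, we build a *stage* that moves $x$ to $z$ and nearly fixes the points to its right. In the coordinate $w=(s-x)/\eta$, apply $J(w)-J(0)$ three times, and then apply
$$w\mapsto J(w+w_*)-w_*+3J(0).$$
Choose $w_*\in(w_1,0)$ so that this last map sends $0$ to $(z-x)/\eta$. Then $w_*-w_1$ is comparable to $\eta$. The stage has two properties.

(i) A point with $|s-x|\le2\eta^{3/2}$ ends within $O(\eta^3)$ of $z$. Indeed, the first three steps reduce $|w|$ from $O(\eta^{1/2})$ to $O(\eta^4)$, and the last step has derivative $O(\eta^{-2})$ there.

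(ii) A point of $[x+1/(256m),\,1/3]$ moves by $O(m\eta^2)$. Indeed, the additive constants cancel, and each step contributes an error $O(1/w)=O(m\eta)$ to $w$.

The stage consists of four applications of $h$ and five increasing Möbius maps. Restrict each Möbius map to the convex hull of the points that it receives from the intervals in (i) and (ii). The formulas show that, for large $m$, this hull and its image lie in $[-1/2,1/2]$ and have length at least $\eta^2$. They also show that the map has no pole on the hull and has derivative between $\eta^2$ and $\eta^{-2}$ there.

Such a map is a product of $O(\log m)$ members of $\mathcal G$ that keep the interval inside $[-1/2,1/2]$. First center the interval and expand it to $[-1/2,1/2]$. Then follow, in short steps, the Möbius flow that fixes both endpoints, for a time $O(\log m)$. Finally contract and translate onto the image. The constant in this count is absolute, and all steps are $4$-Lipschitz on $[-0.6,0.6]$. For a suitable absolute $C_2$, errors of size $m^{-C_2}$ therefore change any value within a stage by at most $\eta^3$.

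Now apply $s\mapsto s/8-3/8$, which takes four steps and puts the $x_i$ in $[-7/16,-5/16]$ at least $1/(128m)$ apart. Run one stage for each of these points, from left to right, with the corresponding target $z_i$. Each point is covered by (i) in its own stage and by (ii) in all the others. Its total drift is $O(m^2\eta^2)=O(m^{-8})$, which is less than $\eta^{3/2}$ for large $m$. ■

**Proof of Theorem 3.2:** Since $\mathcal G$ is compact, finitely many strings realize all of $\mathcal G\cup\{h\}$ with error $2\epsilon$. For every nearby network the same strings have error at most $3\epsilon$, and the last string of Definition 2.8 sends $\mathcal I^N$ into $\chi(\Delta_{1/4})$. Fix any such network. We show that it is universal if $\epsilon$ is small.

*Accurate operations.* Iterating Lemma 7.1 gives charts $\chi_0=\chi,\chi_1,\dots$ such that $\mathcal G$ is realized in $\chi_n$ with error $3\epsilon2^{-n}$ by strings of length $O(C_1^n)$. Concatenate the transfer strings to obtain maps $\mathrm{In}_n$ from $\chi_0$ to $\chi_n$ and $\mathrm{Out}_n$ from $\chi_n$ to $\chi_0$. The transfer errors are summable, so both maps are within $O(\epsilon)$ of $P$ on $\Delta_{0.85}$. By Cauchy's estimate their derivatives are $P+O(\epsilon)$ on $\Delta_{0.8}$, and they are $2$-Lipschitz there.

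Since $P^2=P$, adding one more transfer changes either map by $O(2^{-n})$ on $\Delta_{3/4}$. So both converge there at this rate. The limit of $\mathrm{In}_n$ takes its values in the first coordinate axis, and the limit of $\mathrm{Out}_n$ depends only on $z_1$.

Apply $\mathrm{Out}_n$, then the string for $h$, then $\mathrm{In}_n$. In the chart $\chi_n$, the result is within $O(2^{-n})$ of $\hat h_\infty$ on $\Delta_{3/4}$, where $h_\infty=h+O(\epsilon)$ is a holomorphic function independent of $n$. For small $\epsilon$, depending on the fold $h$, the function $h_\infty$ satisfies the hypotheses of Lemma 7.2.

*Noise.* Noise $\nu$ changes the result of each of the finitely many original strings by $O(\nu)$. A string at the next level consists of at most $C_1$ strings of the current level, applied within $\Delta_{0.95}$. Their maps are uniformly Lipschitz on $\Delta_{0.99}$. So the effect of noise, measured in the current chart, grows by a bounded factor at each level as long as it remains small. For all of the operations above it is $O(C_3^n\nu)$, with $C_3$ depending only on $N$.

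We can thus take $n=O(\log m)$ and $\nu=m^{-O(1)}$ so that every operation of $\mathcal G\cup\{h_\infty\}$ is carried out in $\chi_n$ with total error at most $m^{-\max(C_2,9)}$ in every coordinate. We take $\nu$ small enough that the noise in $\mathrm{In}_n$ and $\mathrm{Out}_n$ obeys the same bound.

*The code.* Let a DFA with $m$ states and transition function $\delta$ be given. By adding unreachable states we may assume that $m$ is large. Assign to the states $q$ numbers $z_q$ at least $1/(8m)$ apart, in $[1/8,1/4]$ for final states and in $[-1/4,-1/8]$ for the others. Let $B_q$ be the real ball of radius $m^{-15/2}/4$ about $\mathrm{Out}_n(z_q,0)$ in the chart $\chi_0$. Let $x_q$ be the first coordinate of $\mathrm{In}_n(\mathrm{Out}_n(z_q,0))$. By the derivative estimate, the $x_q$ lie in $[-1/2,1/2]$ and are at least $1/(16m)$ apart.

The string $I_a$ consists of $\mathrm{In}_n$, then the sequence of Lemma 7.2 that takes each $x_q$ to $z_{\delta(q,a)}$, and then $\mathrm{Out}_n$. Even with noise, it sends $B_q$ to within $O(m^{-8})$ of the center of $B_{\delta(q,a)}$, and hence into that ball.

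The string $I_*$ first sends $\mathcal I^N$ into $\chi_0(\Delta_{1/4})$. It then applies $\mathrm{In}_n$, halves $\lceil9\log_2m\rceil$ times, translates by $z_{q_0}$ for the initial state $q_0$, and applies $\mathrm{Out}_n$. Even with noise, it ends in $B_{q_0}$.

By induction, the network lies in the ball of the correct state after every code string. Take $\mathcal A$ and $\mathcal R$ to be the half-spaces on which the first coordinate of the chart $\chi_0$ is at least $1/16$ and at most $-1/16$. They do not depend on the DFA. Each code string has length $O(C_1^n\,m\log m)$, which is polynomial in $m$ with an exponent depending only on $N$. ■
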